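# UNIFORM LOCAL CONVERGENCE OF A PRIMAL-DUAL METHOD FOR DEGENERATE AND NEARLY DEGENERATE NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic convergence theorem of Vicente and Wright for degenerate nonlinear programs rests on an error bound whose constant can be made arbitrarily large by an arbitrarily small change in the data. We add a safeguard to their method and prove a Kantorovich-type theorem that is free of this constant. We assume Lipschitz second derivatives, a bounded set of approximate multipliers at the starting point, and a strong second-order condition on that set, all measured by one known number $L$. Linear independence and strict complementarity are not assumed. If the initial residual is below a threshold, then a solution exists nearby, the iterates converge Q-quadratically, and the primal error and the residual fall below $\epsilon$ within $\mathcal O(\log\log(1/\epsilon))$ iterations. The threshold and the constant in the iteration bound depend only on $L$ and the dimensions, although that constant can be exponential in the rank deficiency. A safeguarded iteration solves three convex quadratic programs. The same convergence results hold with no constraint qualification near a single multiplier that satisfies the strong second-order condition. We also show that the assumptions of Vicente and Wright alone do not allow any deterministic method to have such a bound uniformly over nearby problems.

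**Key words.** Nonlinear Programming, Degeneracy, Primal-Dual Methods, Semilocal Convergence.

**AMS subject classifications.** 90C30, 90C31, 90C55

## 1. Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{subject to } g(x)=0,\ x\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, $m\ge1$, have Lipschitz second derivatives. Its Lagrangian is $\ell(x,\lambda,z)=f(x)+g(x)^T\lambda-x^Tz$. The Karush-Kuhn-Tucker (KKT) points are the zeros of the residual

$$\mu(x,\lambda,z)=\|(\nabla_x\ell(x,\lambda,z),\ g(x),\ \min(x,z))\|. \tag{1.2}$$

For a solution $x^*$, let $\mathcal S$ be the set of KKT points with primal part $x^*$.

Vicente and Wright [20, Theorem 4.3] prove that a stabilized primal-dual interior-point iteration converges quadratically from points near a strictly complementary element of $\mathcal S$. They assume a second-order sufficient condition and the Mangasarian-Fromovitz constraint qualification (MFCQ), but not linear independence of the active constraint gradients (LICQ). Yamashita and Yabe [23] give a related result for interior-point methods.

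Rapid local convergence of other methods is known under weaker assumptions. Stabilized sequential quadratic programming [21, 8, 4, 9] and the active-set method of [22] need neither a constraint qualification nor strict complementarity. The LP-Newton and constrained Levenberg-Marquardt methods need only a noncritical multiplier or a piecewise error bound [3, 5]. Hölderian error bounds are treated in [12].

These analyses rely on an estimate such as

$$\operatorname{dist}((x,\lambda,z),\mathcal S)\le c_{\rm eb}\,\mu(x,\lambda,z), \tag{1.3}$$

and their neighborhoods and rate constants deteriorate as $c_{\rm eb}$ grows. For degenerate problems this is a serious limitation. Consider

$$\min x_1\quad\text{subject to } x_2-x_1-s=0,\ x\ge0 .$$

For $s=0$ all assumptions of [20] hold, and the multipliers are $\lambda\in[0,1]$, $z=(1-\lambda,\lambda)$. For small $s>0$ the solution is $(0,s)$ and the only multiplier is $\lambda=0$. The point $x=(0,s)$, $\lambda=1/2$, $z=(1/2,1/2)$ has residual $s$ and lies at distance at least $1/2$ from $\mathcal S$. Thus (1.3) can hold there only with $c_{\rm eb}\ge1/(2s)$. Rounding the data of a degenerate problem may produce exactly such a *nearly* degenerate problem.

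Kantorovich-type and parametric convergence theorems for generalized equations [10, 2] are stable under perturbation. However, they assume strong or metric regularity, which for KKT systems implies LICQ. See also [18] for a recent semilocal analysis of a semismooth* Newton method. Anitescu [1] obtains order $3/2$ under MFCQ and quadratic growth. His subproblems are quadratically constrained programs, which inherit the degeneracy of the original problem.

We improve the theorem of [20] by removing its dependence on $c_{\rm eb}$. Our method takes the steps of [20] while they succeed and then switches to a safeguarded step. The assumptions, stated in Section 2, involve one number $L$ that the method must know. This number bounds the derivatives and the approximate multipliers, and it quantifies a strong second-order condition. We prove the following.

* **A semilocal theorem** (Theorem 4.5). A small initial residual implies that a solution exists nearby and that the method converges Q-quadratically. The primal error and the residual are at most $\epsilon$ after
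$$(\beta+2)\,(C+3\ln\ln(1/\epsilon))$$
iterations. Here $\beta=\binom{n+2\kappa}{\kappa}$, and $\kappa\le m$ is a numerical rank deficiency. The constant $C$ and the required initial residual depend only on $L,n,m$.
* **No constraint qualification** (Corollary 4.6). Near one multiplier that satisfies the strong second-order condition, the same bound holds with $\kappa=m$. This covers the setting of [20], without MFCQ or strict complementarity.
* **Stability** (Corollary 4.7). Under MFCQ and the strong second-order condition at every multiplier, one neighborhood of the whole set $\mathcal S$ and one iteration bound serve for all nearby problems. Proposition 5.1 shows that this is impossible under the assumptions of [20] alone.
* **A uniform quadratic rate** (Theorem 4.8). Under the semilocal assumptions, a variant that takes several steps per derivative evaluation has error at most $(C\sqrt{\mu_0})^{2^{k-2\beta}}$ after $k\ge2\beta$ evaluations, where $\mu_0$ is the initial residual.

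Asymptotic quadratic convergence for a fixed problem is already known for other methods under our second-order condition [8, 4]. The contribution here is the uniform and semilocal statement, which to our knowledge is new.

Several ingredients come from earlier work. We use local duality for the augmented Lagrangian under the strong second-order condition; see Rockafellar [17]. A bound on the multiplier step appears in the boxstep method [13] and in the method of Friedlander and Saunders [6]. Algorithm 3.2 is an inexact form of the quadratically constrained approach of [1]. The idea that progress is slow at only finitely many scales comes from the work of Vavasis and Ye [19] on linear programming. Monteiro and Tsuchiya [14] use it to obtain an iteration bound with a $\log\log$ term and a term that depends on the constraint matrix. Renegar [15] obtains condition-free $\log\log$ bounds for polynomial problems by algebraic methods.

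Section 2 gives the assumptions and Section 3 the algorithms. The convergence analysis occupies Section 4, and Section 5 examines its limits.

## 2. Assumptions and Notation

The norm $\|\cdot\|$ is Euclidean, and $\nabla g(x)$ is $n\times m$. We write

$$z(x,\lambda)=\nabla f(x)+\nabla g(x)\lambda,\qquad \mu(x,\lambda)=\mu(x,\lambda,z(x,\lambda)).$$

Since $\min(x,\cdot)$ is nonexpansive, $\mu(x,\lambda)\le2\mu(x,\lambda,z)$ for every $z$. The Hessian $\nabla^2_{xx}\ell$ does not depend on $z$, so we omit that argument.

Fix a number $L\ge1$, a set $\Lambda\subset\mathbb R^m$, and a starting point $(x^0,\lambda^0,z^0)$ with $\lambda^0\in\Lambda$. Put $\mu_0=\mu(x^0,\lambda^0,z^0)$. Define the approximate multipliers and their strongly active indices by

$$Y=\{\lambda\in\Lambda:\ \|\min(x^0,z(x^0,\lambda))\|_\infty\le 1/L\},\qquad A(\lambda)=\{i:\ z_i(x^0,\lambda)\ge 1/L\}.$$

Our assumptions are as follows.

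**B.1** On the ball $\|x-x^0\|\le1/L$, the gradients and Hessians of $f,g_1,\dots,g_m$ have norm at most $L$, and the Hessians are $L$-Lipschitz.

**B.2** Every $\lambda\in Y$ satisfies $\|\lambda\|\le L$.

**B.3** For every $\lambda\in Y$,

$$d^T\nabla^2_{xx}\ell(x^0,\lambda)d+L\|\nabla g(x^0)^Td\|^2\ge\|d\|^2/L\quad\text{whenever } d_{A(\lambda)}=0. \tag{2.1}$$

A *constant* is a positive number that depends only on $L,n,m$. The letters $C$ and $c$ denote constants whose values may change from line to line. With a constant $\epsilon_0$ to be determined, we treat two settings.

**(a)** $\Lambda=\mathbb R^m$. No solution is assumed to exist.

**(b)** $\Lambda$ is a product of compact intervals contained in the ball $\|\lambda\|\le L$. There is a pair $(\bar x,\bar\lambda)$ with $\mu(\bar x,\bar\lambda)=0$, $\bar\lambda\in\Lambda$, and $\|\bar x-x^0\|\le\epsilon_0$.

In setting (b), B.2 holds automatically.

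Let $B=\{i:x^0_i\ge1/L\}$, and let $\nabla g_B$ consist of the rows of $\nabla g$ indexed by $B$. In setting (a), let $\kappa$ be $m$ minus the number of singular values of $\nabla g_B(x^0)$ that are at least $1/L$. In setting (b), let $\kappa=m$. In both settings put

$$\beta=\binom{n+2\kappa}{\kappa}.$$

We next relate B.1–B.3 to the usual conditions at a KKT point $(x^*,\lambda^*,z^*)$. MFCQ means that $\nabla g(x^*)$ has full column rank and that some $w$ satisfies $\nabla g(x^*)^Tw=0$ and $w_i>0$ whenever $x_i^*=0$. Gauvin [7] proved that at a KKT point MFCQ is equivalent to boundedness of the multiplier set.

The *strong second-order condition* (SSOC) holds at $\lambda^*$ if

$$d^T\nabla^2_{xx}\ell(x^*,\lambda^*)d>0$$

for all $d\neq0$ such that $\nabla g(x^*)^Td=0$ and $d_i=0$ whenever $z_i^*>0$; see [16]. At a strictly complementary multiplier, this is the second-order condition of [20]. MFCQ together with SSOC at every multiplier is Kojima's condition for strong stability of a local minimizer [11].

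**Lemma 2.1.** *Let $(x^*,\lambda^*,z^*)$ be a KKT point, let the Hessians be Lipschitz near $x^*$, and take $x^0=x^*$. For all large $L$, B.1 holds, and so do the following statements.*

1. *If SSOC holds at $\lambda^*$, then (2.1) holds for $\lambda=\lambda^*$.*
2. *If MFCQ holds and SSOC holds at every multiplier, then B.2 and B.3 hold with $\Lambda=\mathbb R^m$.*

*Proof.* The claim about B.1 is clear. Consider statement 2. Each set $Y$ is closed and convex, because each condition $|\min(x_i^0,z_i)|\le1/L$ restricts $z_i$ to a closed interval. As $L\to\infty$, these sets decrease to the multiplier set, which is nonempty and bounded. By compactness they eventually miss a fixed sphere that encloses this set. By convexity they then lie inside the sphere, which gives B.2.

Suppose that B.3 fails along a sequence $L\to\infty$, at $\lambda_L\in Y$ and unit vectors $d_L$. Along a subsequence, $\lambda_L$ tends to a multiplier $\lambda$ and $d_L$ tends to a unit vector $d$. Then $\nabla g(x^*)^Td=0$, $d_i=0$ whenever $z_i(x^*,\lambda)>0$, and $d^T\nabla^2_{xx}\ell(x^*,\lambda)d\le0$. This contradicts SSOC. Taking $\lambda_L=\lambda^*$ in this argument proves statement 1. □

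Unlike the constant in (1.3), the number $L$ is stable under perturbation.

**Lemma 2.2.** *There is a constant $\delta$ with the following property. Let B.1–B.3 hold with $\Lambda=\mathbb R^m$, and let $\mu(x^0,\lambda^0)\le1/(8L)$. Change $x^0$, and the gradients and Hessians at that point, by at most $\delta$. Then B.2 and B.3 hold for the new data with $4L$ in place of $L$, and $\kappa$ does not increase.*

*Proof.* Use primes for the objects defined by the new data and $4L$. For $\|\lambda\|\le2L$, the vectors $z(x^0,\lambda)$ and $\min(x^0,z(x^0,\lambda))$ change by at most $C\delta$. For small $\delta$, the convex set $Y'$ therefore contains $\lambda^0$, which has norm at most $L$. Moreover, each point of $Y'$ with norm at most $2L$ lies in $Y$ and so has norm at most $L$. By convexity, $Y'\subset Y$.

For $\lambda\in Y'$ we have $A'(\lambda)\supset A(\lambda)$. The left side of (2.1) changes by at most $C\delta\|d\|^2$ before $L$ is increased, so B.3 holds with $4L$. Finally, $B'\supset B$, the singular values of $\nabla g_B$ change by at most $C\delta$, and adding rows does not decrease them. Hence $\kappa'\le\kappa$. □

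## 3. Safeguarding the Primal-Dual Method

At $w=(x,\lambda,z)$, the step $\Delta w$ of [20], with centering parameter zero and stabilization parameter $\mu(w)$, solves

$$\begin{bmatrix}\nabla^2_{xx}\ell&\nabla g&-I\\ \nabla g^T&0&0\\ \tilde Z&0&\tilde X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta\lambda\\ \Delta z\end{bmatrix}=-\begin{bmatrix}\nabla_x\ell\\ g\\ \operatorname{diag}(x)z\end{bmatrix}. \tag{3.1}$$

Here $\tilde X=\operatorname{diag}(\max(x_i,\mu(w)))$ and $\tilde Z=\operatorname{diag}(\max(z_i,\mu(w)))$. The analysis in [20] shows that this step has length $\mathcal O(\mu)$. In the example of Section 1, however, the multiplier must move a fixed distance while the residual is arbitrarily small. The safeguarded step allows such moves but charges for their length.

Let

$$\mathcal L(x,\lambda)=f(x)+\lambda^Tg(x)+\tfrac L2\|g(x)\|^2 .$$

At the current pair $(x,\lambda)$, define

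$$q(d,h)=\nabla_x\mathcal L(x,\lambda)^Td+\tfrac12d^T\nabla^2_{xx}\mathcal L(x,\lambda)d+h^T\big(g(x)+\nabla g(x)^Td\big),$$

$$D=\{d:\ x+d\ge0,\ (x+d)_{A(\lambda)}=0\},\qquad T=\{h:\ \lambda+h\in\Lambda,\ \|h\|_1\le t\},$$

where $t>0$ is a parameter. We will see that $q(\cdot,h)$ is strongly convex on $D$. Let $d(h)$ be its minimizer and $M(h)$ its minimum value. The function $M$ is concave and differentiable, with

$$\nabla M(h)=g(x)+\nabla g(x)^Td(h).$$

Given a second parameter $K>0$, the *safeguarded step* is

$$\pi=\|d(0)\|^2+\max_{h\in T}M(h)-M(0), \tag{3.2a}$$

$$h^+\in\arg\max_{h\in T}\ \{M(h)-K\pi\|h\|_1\}, \tag{3.2b}$$

$$x^+=x+d(h^+),\qquad\lambda^+=\lambda+h^+,\qquad z^+=z(x^+,\lambda^+). \tag{3.2c}$$

By quadratic programming duality, this amounts to three convex quadratic programs: two in (3.2a) and one in (3.2b). When $\Lambda=\mathbb R^m$, the primal form of (3.2b) is

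$$\min_{d\in D}\ q(d,0)+t\max\{0,\ \|g(x)+\nabla g(x)^Td\|_\infty-K\pi\}.$$

Thus violations of the linearized constraints up to size $K\pi$ are not penalized.

**Algorithm 3.1 (Safeguarded Primal-Dual Method).**

> Given $L,\Lambda,K,t$ and $w=(x^0,\lambda^0,z^0)$ with $\mu_0>0$, set $\omega=\mu_0^{-1/2}$ and begin in phase 1.
>
> **while** $\mu(w)>0$
>
> > **if** the phase is 1 and (3.1) has a unique solution, which satisfies
> > $$\|\Delta w\|\le\omega\mu(w),\qquad \lambda+\Delta\lambda\in\Lambda,\qquad\mu(w+\Delta w)\le\omega\mu(w)^2, \tag{3.3}$$
> > **then** set $w\leftarrow w+\Delta w$;
> >
> > **else** set the phase to 2 and set $w\leftarrow(x^+,\lambda^+,z^+)$ from (3.2).

The iterates are $w^k=(x^k,\lambda^k,z^k)$, and $\mu_k=\mu(w^k)$. If the algorithm stops, we repeat its last iterate.

Phase 1 is included so that nothing in [20] is lost. Suppose that the hypotheses of [20, Theorem 4.3] hold, that $\omega$ exceeds the constants $\kappa_1,\kappa_2$ of that theorem, and that $\Lambda$ contains the ball of radius $2\sqrt{\mu_0}$ about $\lambda^0$. Then [20, Lemmas 4.1 and 4.2] show that (3.3) never fails, and the two methods coincide.

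Our second algorithm saves derivative evaluations by applying the first to Taylor models.

**Algorithm 3.2 (Variant for Setting (a)).**

> Set $(y^0,\nu^0)=(x^0,\lambda^0)$.
>
> **for** $k=0,1,2,\dots$
>
> > Form a model of (1.1) from the second-order Taylor polynomials of $f$ and $g$ at $y^k$.
> >
> > Apply Algorithm 3.1 to the model, starting from $(x^0,\lambda^0,z^0)$ and using $4L$ in place of $L$.
> >
> > Stop when the model residual is at most $\mu_0^{2^{k+1}}$, and let $(y^{k+1},\nu^{k+1})$ be the final pair $(x,\lambda)$.

## 4. Convergence of the Safeguarded Method

Lemmas 4.1 and 4.2 construct a local dual function, a solution, and an error measure $V$. Lemma 4.3 estimates the effect of one safeguarded step on $V$. Lemma 4.4 replaces the error bound (1.3): it shows that much better multipliers are close at hand unless $V$ is near one of at most $\beta$ values. Theorem 4.5 combines these facts.

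In Lemmas 4.1–4.4 we assume B.1–B.3, setting (a) or (b), and $\mu_0\le\epsilon_0\le1$. We fix constants in the order $r,\ t_0,\ K,\ t,\ v_0,\ \epsilon_0$. Let

$$U=\{x:\|x-x^0\|_\infty\le r\},\qquad\Omega=\{x\in U:x\ge0\},\qquad\varphi(\lambda)=\min_{x\in\Omega}\mathcal L(x,\lambda),$$

where $t_0\le r/2$ and $r\le1/(8L\sqrt n)$. For $\epsilon_0\le r$ the set $\Omega$ is nonempty, and $\varphi$ is finite and concave on $\mathbb R^m$. For $x\in U$ and $\|\lambda\|\le2L$, the functions $\nabla_x\mathcal L$ and $\nabla^2_{xx}\mathcal L$ are bounded by $C$ and are $C$-Lipschitz in $(x,\lambda)$.

Call $\lambda$ *admissible* if $\lambda\in\Lambda$ and $\mu(x^0,\lambda)\le t_0$. An admissible vector lies in $Y$ and so has norm at most $L$. Call $\lambda'$ *nearly admissible* if it is within distance $t_0$ of an admissible vector.

**Lemma 4.1.** *The constants $r$ and $t_0$ can be chosen so that the following hold whenever $\lambda$ is admissible, $A=A(\lambda)$, and $\|\lambda'-\lambda\|\le t_0$.*

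*(i) For $x\in U$ and $i\in A$,*
$$|x_i|<\frac1{2L}\le\min\{z_i(x,\lambda'),\ \nabla_x\mathcal L(x,\lambda')_i\}.$$
*For $x\in U$ and $d_A=0$, we have $d^T\nabla^2_{xx}\mathcal L(x,\lambda')d\ge\|d\|^2/(2L)$.*

*(ii) The function $\mathcal L(\cdot,\lambda')$ has a unique minimizer $x(\lambda')$ on $\Omega$. It satisfies $x(\lambda')_A=0$ and*
$$\mathcal L(x,\lambda')-\varphi(\lambda')\ge\frac1{4L}\|x-x(\lambda')\|^2\quad\text{for all }x\in\Omega. \tag{4.1}$$
*Moreover, $\nabla\varphi(\lambda')=g(x(\lambda'))$ and $\|x(\lambda')-x(\lambda)\|\le C\|\lambda'-\lambda\|$.*

*(iii) Let $\tilde x\in\Omega$, $\tilde z\ge0$, $\tilde x^T\tilde z=0$, and $\xi=\|\nabla_x\mathcal L(\tilde x,\lambda')-\tilde z\|<1/(2L)$. Then*
$$\|\tilde x-x(\lambda')\|\le4L\xi,\qquad\mathcal L(\tilde x,\lambda')-\varphi(\lambda')\le L\xi^2 .$$

*(iv) If $\|x-x^0\|_\infty\le r/2$ and $\mu(x,\lambda)\le t_0$, then*
$$\|x-x(\lambda')\|\le C\big(\mu(x,\lambda)+\|\lambda'-\lambda\|\big).$$
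*Also, $\|x(\lambda')-x^0\|\le r/4$ and $\min\big(x(\lambda'),\nabla_x\mathcal L(x(\lambda'),\lambda')\big)=0$.*

*Proof.* (i) For $i\in A$ we have $z_i(x^0,\lambda)\ge1/L>t_0$, so $|x_i^0|\le t_0$ and $|x_i|\le r+t_0<1/(2L)$. Since $\|g(x^0)\|\le t_0$, both $z(x,\lambda')$ and $\nabla_x\mathcal L(x,\lambda')$ are within $C(r+t_0)$ of $z(x^0,\lambda)$. Likewise, $\nabla^2_{xx}\mathcal L(x,\lambda')$ is within $C(r+t_0)$ of
$$\nabla^2_{xx}\ell(x^0,\lambda)+L\nabla g(x^0)\nabla g(x^0)^T.$$
The remaining claims follow for small $r$ from the definition of $A$ and from B.3.

(ii) Given $x\in\Omega$, obtain $x'$ by setting the components in $A$ to zero. Then $x'\in\Omega$, and (i) gives
$$\mathcal L(x,\lambda')-\mathcal L(x',\lambda')\ge\frac{\|x-x'\|_1}{2L}\ge\frac{\|x-x'\|^2}{2L}.$$
On $\{x\in\Omega:x_A=0\}$, the function $\mathcal L(\cdot,\lambda')$ is strongly convex with modulus $1/(2L)$. Its minimizer $x(\lambda')$ on this face therefore satisfies
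$$\mathcal L(x',\lambda')-\mathcal L(x(\lambda'),\lambda')\ge\frac{\|x'-x(\lambda')\|^2}{4L}.$$
The vectors $x-x'$ and $x'-x(\lambda')$ are orthogonal, so adding the two inequalities proves uniqueness and (4.1). The gradient formula is Danskin's theorem. Applying (4.1) to both $\lambda$ and $\lambda'$ gives
$$\frac{\|x(\lambda')-x(\lambda)\|^2}{2L}\le(\lambda'-\lambda)^T\big(g(x(\lambda))-g(x(\lambda'))\big),$$
which implies the Lipschitz estimate.

(iii) By (i), $\tilde z_A>0$, so $\tilde x_A=0$. The vector $v=x(\lambda')-\tilde x$ satisfies $v_A=0$ and $\tilde z^Tv\ge0$. Strong convexity gives
$$0\ge\varphi(\lambda')-\mathcal L(\tilde x,\lambda')\ge-\xi\|v\|+\frac{\|v\|^2}{4L}\ge-L\xi^2,$$
and both claims follow.

(iv) Put $z=z(x,\lambda)$ and apply (iii) to
$$\tilde x=x-\min(x,z),\qquad\tilde z=z-\min(x,z). \tag{4.2}$$
Here $\|\tilde x-x\|\le\mu(x,\lambda)$ and $\xi\le C(\mu(x,\lambda)+\|\lambda'-\lambda\|)$, which is below $1/(2L)$ for small $t_0$. This proves the first estimate. Taking $x=x^0$ and reducing $t_0$ gives the second. Hence $x(\lambda')$ is interior to $U$, and the last claim is its first-order optimality condition. □

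For $x\ge0$ define

$$\Psi(x,z)=\max\{-z^Tv-\tfrac12\|v\|^2:\ x+v\ge0\}.$$

The maximum is attained at $v=-\min(x,z)$, and strong concavity gives $\Psi(x,z)\ge\frac12\|\min(x,z)\|^2$. For $x\ge0$, $\|x-x^0\|_\infty\le r/2$, and $\|\lambda\|\le2L$, we have

$$\mathcal L(x,\lambda)-\varphi(\lambda)\ge c\,\Psi(x,\nabla_x\mathcal L(x,\lambda)). \tag{4.3}$$

Indeed, the maximizer $v$ has norm at most $\|\nabla_x\mathcal L(x,\lambda)\|\le C$. For a small constant $c$, we therefore have $x+cv\in\Omega$ and
$$\mathcal L(x+cv,\lambda)\le\mathcal L(x,\lambda)+c\big(\nabla_x\mathcal L(x,\lambda)^Tv+\tfrac12\|v\|^2\big).$$

**Lemma 4.2.** *If $\epsilon_0$ is small enough, there is an admissible $\lambda^*$ with $\nabla\varphi(\lambda^*)=0$. The point $x^*=x(\lambda^*)$ is a strict local minimizer of (1.1), and $\mu(x^*,\lambda^*)=0$. In setting (b), $x^*=\bar x$. Define*

$$G(\lambda)=f(x^*)-\varphi(\lambda)\ge0,\qquad V(x,\lambda)=G(\lambda)+\|x-x(\lambda)\|^2 .$$

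*For nearly admissible $\lambda$ and $x\in U$,*

$$\|x(\lambda)-x^*\|^2\le4LG(\lambda),\qquad\|x-x^*\|^2+\mu(x,\lambda)^2\le CV(x,\lambda). \tag{4.4}$$

*For admissible $\lambda$, $\|x-x^0\|_\infty\le r/2$, and $\mu(x,\lambda)\le t_0$,*

$$V(x,\lambda)\le C\mu(x,\lambda). \tag{4.5}$$

*In particular, $\|x^*-x^0\|\le C\sqrt{\mu_0}$.*

*Proof.* For small $\epsilon_0$ the vector $\lambda^0$ is admissible. By Lemma 4.1(iv), the point $\hat x=x(\lambda^0)$ satisfies $\|\hat x-x^0\|+\|g(\hat x)\|\le C\mu_0$.

In setting (a), consider the closed convex set $\{\lambda:\varphi(\lambda)\ge\varphi(\lambda^0)\}$. If $\lambda$ belongs to it and $\|\lambda\|\le2L$, then
$$\mathcal L(\hat x,\lambda)-\varphi(\lambda)\le(\lambda-\lambda^0)^Tg(\hat x)\le C\mu_0 .$$
By (4.3), $\|\min(\hat x,\nabla_x\mathcal L(\hat x,\lambda))\|\le C\sqrt{\mu_0}$, and hence $\mu(x^0,\lambda)\le C\sqrt{\mu_0}$. Thus $\lambda$ is admissible and $\|\lambda\|\le L$. The level set contains $\lambda^0$ and has no point with norm in $(L,2L]$. By convexity it is compact and consists of admissible vectors. Let $\lambda^*$ maximize $\varphi$ on it. Then $\lambda^*$ maximizes $\varphi$ on $\mathbb R^m$, so $\nabla\varphi(\lambda^*)=0$.

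In setting (b), $\mu(x^0,\bar\lambda)\le C\epsilon_0$, so $\bar\lambda$ is admissible. Lemma 4.1(iii) with $\xi=0$ gives $x(\bar\lambda)=\bar x$. Thus $\nabla\varphi(\bar\lambda)=g(\bar x)=0$, and we take $\lambda^*=\bar\lambda$.

In both settings $g(x^*)=0$ and $f(x^*)=\varphi(\lambda^*)=\max\varphi$. Lemma 4.1(iv) gives $\mu(x^*,\lambda^*)=0$, and (4.1) gives strict local minimality.

Since $G(\lambda)=\mathcal L(x^*,\lambda)-\varphi(\lambda)$, the first inequality in (4.4) is a case of (4.1). By Lemma 4.1(iv),
$$\mu(x(\lambda),\lambda)\le C\|g(x(\lambda))\|\le C\|x(\lambda)-x^*\|.$$
The second inequality in (4.4) now follows from Lipschitz continuity.

For (4.5), Lemma 4.1(iv) gives $\|x-x(\lambda)\|\le C\mu(x,\lambda)$. Concavity then gives
$$G(\lambda)\le g(x(\lambda))^T(\lambda^*-\lambda)\le C\mu(x,\lambda).$$
The final claim is (4.4) and (4.5) at $(x^0,\lambda^0)$. □

The safeguarded steps take place in the set

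$$\mathcal N=\{(x,\lambda):\ \lambda\text{ is admissible},\ V(x,\lambda)\le v_0\},$$

where $v_0\le(r/4)^2$. Its elements satisfy $\|x-x^0\|\le r/2$.

**Lemma 4.3.** *The constants $K,t,v_0,\epsilon_0$ can be chosen so that the following holds. For $(x,\lambda)\in\mathcal N$, the step (3.2) is well defined and $(x^+,\lambda^+)\in\mathcal N$. With $V=V(x,\lambda)$ and $V^+=V(x^+,\lambda^+)$,*

$$V^+\le(1-c)V,\qquad \pi+\|x^+-x\|^2\le CV, \tag{4.6}$$

$$\|x^+-x(\lambda^+)\|\le C\big(\sqrt V+\|h^+\|\big)\sqrt V, \tag{4.7}$$

*and, for every $h\in T$,*

$$V^++V\|h^+\|_1\le C\big(G(\lambda+h)+V\|h\|_1+V^{3/2}\big). \tag{4.8}$$

*Proof.* Take $t\le t_0$. By Lemma 4.1(i), $q(\cdot,h)$ is strongly convex on $D$ with modulus $1/(2L)$. Since $T$ is compact and contains $0$, the step is well defined. Put

$$u(h)=x(\lambda+h)-x,\qquad p=\|u(0)\|,\qquad W=p^2+\max_{h\in T}\varphi(\lambda+h)-\varphi(\lambda).$$

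Then $p\le\sqrt{v_0}$ and $W\le V$. For $h\in T$ we also have $u(h)\in D$ and $\|u(h)\|\le p+C\|h\|$. The proof has four parts. In parts (A) and (B), the constants do not depend on $K,t,v_0$, provided that $t$ and $v_0$ are small.

*(A) Accuracy of the model.* By Lemma 4.1(iv), $u(h)$ is a stationary point on $D$ of $d\mapsto\mathcal L(x+d,\lambda+h)$. At $d=u(h)$, the gradient of this function differs from $\nabla_dq(d,h)$ by at most $C\|d\|(\|d\|+\|h\|)$. Strong convexity of $q$ yields

$$\|d(h)-u(h)\|\le C(p+\|h\|)\|u(h)\|. \tag{4.9}$$

For small $t$ and $v_0$, the right side is at most $\|u(h)\|/2$, and $x+d(h)\in\Omega$.

Taylor's theorem gives
$$|\mathcal L(x+d,\lambda+h)-\mathcal L(x,\lambda)-q(d,h)|\le C\|d\|^2(\|d\|+\|h\|).$$
We apply this at $d(h)$ and at $u(h)$. Each is optimal for its own problem and feasible for the other, so

$$|\varphi(\lambda+h)-\mathcal L(x,\lambda)-M(h)|\le C(p+\|h\|)\|u(h)\|^2\quad\text{for }h\in T. \tag{4.10}$$

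*(B) Comparison of $\pi$ and $W$.* Let $h$ maximize $M-\eta\|\cdot\|_1$ on $T$, for some $\eta\ge0$. The segment from $0$ to $h$ lies in $T$, so $h^T\nabla M(h)\ge0$. Hence
$$M(0)+\frac{\|d(h)-d(0)\|^2}{4L}\le q(d(h),0)=M(h)-h^T\nabla M(h)\le M(h).$$
Since $\|u(h)\|\le2\|d(h)\|$, every such maximizer satisfies

$$\|d(h)\|^2+\|u(h)\|^2\le C\pi. \tag{4.11}$$

Let $h^\circ$ maximize $\varphi(\lambda+\cdot)$ on $T$. In the same way, (4.1) gives
$$\varphi(\lambda)+\frac{\|u(h^\circ)-u(0)\|^2}{4L}\le\varphi(\lambda+h^\circ)-(h^\circ)^T\nabla\varphi(\lambda+h^\circ)\le\varphi(\lambda+h^\circ).$$
Thus $\|u(h^\circ)\|^2\le CW$.

Now apply (4.10) at $0$, at $h^\circ$, and at a maximizer of $M$ on $T$, and apply (4.9) at $0$. We obtain $|\pi-W|\le C(p+t)(\pi+W)$. For small $t$ and $v_0$, it follows that

$$W/2\le\pi\le2W. \tag{4.12}$$

Together with (4.9) and (4.11), this proves (4.7) and the second inequality in (4.6).

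*(C) The choice of $K$.* Let $F=f(x^*)-\mathcal L(x,\lambda)$. Since
$$V^+=G(\lambda+h^+)+\|d(h^+)-u(h^+)\|^2,$$
the estimates (4.9)–(4.11) give
$$V^+\le F-M(h^+)+C_1(p+\|h^+\|_1)\pi,$$
with $C_1$ independent of $K,t,v_0$. Set $K=2C_1$. For $h\in T$, the optimality of $h^+$ and (4.10) imply

$$\begin{aligned}V^++C_1\pi\|h^+\|_1&\le F-M(h)+K\pi\|h\|_1+C_1p\pi\\&\le G(\lambda+h)+C(p+\|h\|_1)\big(\pi+\|u(h)\|^2\big).\end{aligned} \tag{4.13}$$

The constant here is still independent of $t$ and $v_0$.

*(D) Conclusion.* Take $h=h^\circ$ in (4.13). Since $G(\lambda+h^\circ)=V-W$, we get $V^+\le V-W+C(p+t)W$. Fix $t$, and then $v_0$, so small that $V^+\le V-W/2$.

With $\theta=t/(2L\sqrt m)$, the vector $\theta(\lambda^*-\lambda)$ belongs to $T$. Concavity of $\varphi$ gives $W\ge p^2+\theta G(\lambda)\ge\theta V$. This proves the first inequality in (4.6).

By (4.12), we now have $\theta V/2\le\pi\le2V$. By (4.4), $\|u(h)\|^2\le C(G(\lambda+h)+V)$. Substituting these bounds and $p\le\sqrt V$ in (4.13) proves (4.8).

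Finally, $\lambda^+\in\Lambda$, $V^+\le v_0$, and (4.4) gives
$$\mu(x^0,\lambda^+)\le\mu(x^+,\lambda^+)+C\|x^+-x^0\|\le C(\sqrt{v_0}+\sqrt{\mu_0}).$$
This is at most $t_0$ for small $v_0$ and $\epsilon_0$. Hence $(x^+,\lambda^+)\in\mathcal N$. □

By (4.8), a step is fast when a much better multiplier lies nearby. The next lemma supplies one. The exceptional values in it depend on the problem, but their number and the constants do not.

**Lemma 4.4.** *For small $\epsilon_0$, there are a constant $c_1$ and a set $\Sigma\subset[0,\infty)$ with at most $\beta$ elements that have the following property. Let $0\le a<b\le1$ and $(a,b)\cap\Sigma=\emptyset$. If $\lambda$ is admissible and $G(\lambda)\le c_1b$, then some $\hat\lambda\in\Lambda$ satisfies*

$$G(\hat\lambda)\le Ca,\qquad\|\hat\lambda-\lambda\|_1\le C\sqrt{G(\lambda)/b}\le t. \tag{4.14}$$

*Proof.* Define $\Gamma(\lambda)=\Psi(x^*,z(x^*,\lambda))$ for all $\lambda\in\mathbb R^m$. This function is convex and nonnegative, and $\Gamma(\lambda^*)=0$. It has the form
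$$\Gamma(\lambda)=\sum_{i=1}^n\psi_i(z_i(x^*,\lambda)),\qquad\psi_i(s)=\max_{v\ge-x_i^*}\big(-sv-\tfrac12v^2\big).$$
Each $\psi_i$ is convex and nonnegative, and $\psi_i(0)=0$. Its derivative $\psi_i'(s)=\min(x_i^*,s)$ is 1-Lipschitz, and $\psi_i\ge(\psi_i')^2/2$. These facts give the first of the inequalities

$$\psi_i(s+s')\le2\psi_i(s)+(s')^2,\qquad\psi_i(\theta s)\ge\theta^2\psi_i(s)\quad(0\le\theta\le1). \tag{4.15}$$

The second follows on replacing $v$ by $\theta v$.

*(A) $\Gamma$ is comparable to $G$.* We claim that

$$c\,\Gamma(\lambda')\le G(\lambda')\le C\,\Gamma(\lambda')\quad\text{for nearly admissible }\lambda'. \tag{4.16}$$

The lower bound is (4.3) at $x^*$. For the upper bound, let $A$ be the index set of an admissible vector within distance $t_0$ of $\lambda'$. Put $v=x(\lambda')-x^*$ and $z=z(x^*,\lambda')=\nabla_x\mathcal L(x^*,\lambda')$. Lemma 4.1(i) and boundedness of the Hessian imply
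$$v^T\nabla^2_{xx}\mathcal L(x,\lambda')v\ge\frac{\|v\|^2}{4L}-C\|v_A\|^2\quad\text{for }x\in U.$$
Since $v_A=-x_A^*$, Taylor's theorem gives
$$G(\lambda')\le-z^Tv-\frac{\|v\|^2}{8L}+C\|x_A^*\|^2 .$$
The first two terms sum to at most $4L\Gamma(\lambda')$, because $x^*+v/(4L)\ge0$. By Lemma 4.1(i), $x_A^*=\min(x^*,z)_A$, so $\|x_A^*\|^2\le2\Gamma(\lambda')$. This proves (4.16).

*(B) Reduction to dimension $\kappa$.* We construct a polytope $P\subset\Lambda$ that contains $\lambda^*$, has diameter at most $C$, and is defined by $2\kappa$ inequalities in an affine space of dimension $\kappa$. It will have the property that for every admissible $\lambda$, some $\lambda'\in P$ satisfies

$$\|\lambda'-\lambda\|^2+\Gamma(\lambda')\le CG(\lambda). \tag{4.17}$$

In setting (b), take $P=\Lambda$ and $\lambda'=\lambda$.

In setting (a), for small $\epsilon_0$, we have $x_i^*\ge1/(2L)$ for $i\in B$. Also, the $m-\kappa$ largest singular values of $\nabla g_B(x^*)$ are at least $1/(2L)$. Let $E$ be the orthogonal complement of the corresponding right singular vectors. Let $P$ be a cube in $\lambda^*+E$ with center $\lambda^*$ and half-width $2L$.

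The orthogonal projection $\lambda'$ of an admissible $\lambda$ onto $\lambda^*+E$ belongs to $P$. We have $z_B(x^*,\lambda^*)=0$, and $z(x^*,\lambda)$ is bounded by $C$. Therefore
$$\|\lambda-\lambda'\|\le2L\|z_B(x^*,\lambda)\|\le C\|\min(x^*,z(x^*,\lambda))\|\le C\sqrt{\Gamma(\lambda)}.$$
Now (4.17) follows from (4.15) and (4.16).

*(C) The set $\Sigma$.* Divide $P$ into closed cells by prescribing a weak sign for each affine function $z_i(x^*,\cdot)$. Each cell is a polytope. Every vertex of every cell is determined by $\kappa$ equations chosen from the same list of $n+2\kappa$. There are thus at most $\beta$ vertices in all. Let $\Sigma$ be the set of values of $\Gamma$ at these vertices.

*(D) Construction of $\hat\lambda$.* By Carathéodory's theorem, the point $\lambda'$ in (4.17) is a convex combination $\sum_j\theta_j\zeta^j$ of at most $\kappa+1$ vertices of one cell. For each $i$, the numbers $z_i(x^*,\zeta^j)$ have a common weak sign. Hence $\theta_jz_i(x^*,\zeta^j)$ lies between $0$ and $z_i(x^*,\lambda')$. Since $\psi_i$ does not decrease as its argument moves away from $0$, (4.15) gives
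$$\theta_j^2\,\Gamma(\zeta^j)\le\Gamma(\lambda')\le CG(\lambda).$$

Obtain $\hat\lambda\in P$ by replacing each $\zeta^j$ that has $\Gamma(\zeta^j)\ge b$ with $\lambda^*$. The remaining vertices have $\Gamma(\zeta^j)\le a$, so $\Gamma(\hat\lambda)\le a$ by convexity. Each replaced vertex has weight at most $C\sqrt{G(\lambda)/b}$. With (4.17) and $b\le1$, this gives $\|\hat\lambda-\lambda\|_1\le C\sqrt{G(\lambda)/b}$.

Choose $c_1$ so that this bound is at most $t$. Then $\hat\lambda$ is nearly admissible, and (4.16) gives $G(\hat\lambda)\le Ca$. □

We come to the main result.

**Theorem 4.5.** *There are positive numbers $K,t,\epsilon_0,C$, depending only on $L,n,m$, with the following property. Suppose that B.1–B.3 hold in setting (a) or (b), and that $0<\mu_0\le\epsilon_0$. Then Algorithm 3.1 is well defined, and the following statements hold.*

1. *Problem (1.1) has a strict local minimizer $x^*$ that satisfies the KKT conditions, and $x^*=\bar x$ in setting (b). For all $k\ge0$, we have $\|x^k-x^*\|\le C\sqrt{\mu_0}$ and $\|\lambda^k\|\le L$.*
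2. *For every $\epsilon\in(0,1/3]$,*
$$\|x^k-x^*\|+\mu_k\le\epsilon\quad\text{whenever}\quad k\ge(\beta+2)\big(C+3\ln\ln(1/\epsilon)\big). \tag{4.18}$$
3. *The sequence $(x^k,\lambda^k,z^k)$ converges Q-quadratically to a point of $\mathcal S$. The asymptotic Q-factor may depend on the problem and the starting point.*

*Proof.* Write $V_k=V(x^k,\lambda^k)$.

*(A) Phase 1 and statement 1.* Take $\epsilon_0\le\exp(-2)$. As long as (3.3) has held at every step,
$$\mu_k\le\omega\mu_k\le(\sqrt{\mu_0})^{2^k}\le\exp(-2^k),\qquad \mu_k\le\mu_0,\qquad\|w^k-w^0\|\le2\sqrt{\mu_0}.$$
For small $\epsilon_0$, the vector $\lambda^k$ is thus admissible, and (4.5) gives $V_k\le C\mu_k\le v_0$. If phase 2 begins, it begins in $\mathcal N$. Lemma 4.3 then keeps the iterates in $\mathcal N$, with $V_{k+1}\le(1-c)V_k$. Statement 1 follows from Lemma 4.2.

*(B) Counting iterations.* Fix $\delta\in(0,1/3]$. If phase 1 lasts for $C+3\ln\ln(1/\delta)$ iterations, then $V_k\le\delta$ from that point on. It remains to count the phase 2 iterations with $V_k>\delta$.

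The points of $\Sigma$ divide $(0,1]$ into at most $\beta+1$ intervals $(a,b]$ with $(a,b)\cap\Sigma=\emptyset$. Fix one of them. If $V_k\le c_1b$, we may use $h=\hat\lambda-\lambda^k$ from Lemma 4.4 in (4.8). For a constant $C_2\ge1$, this gives

$$V_{k+1}\le C_2\max\{a,\ V_k^{3/2}/\sqrt b\}. \tag{4.19}$$

Put $\sigma_k=C_2^2V_k/b$. Once $V_k\le b$, linear decrease gives $V_k\le c_1b$ and $\sigma_k\le\exp(-1)$ within $C$ iterations. From then on, (4.19) says that each step satisfies $V_{k+1}\le C_2a$ or $\sigma_{k+1}\le\sigma_k^{3/2}$.

Since $V_k\le\sigma_k$, after at most $\lceil\ln\ln(1/\delta)/\ln(3/2)\rceil$ further steps we have $V_k\le\delta$ or $V_k\le C_2a$. In the latter case, linear decrease gives $V_k\le a$ within $C$ more steps.

Thus at most $C+3\ln\ln(1/\delta)$ phase 2 iterations have $V_k\in(a,b]$ and $V_k>\delta$. Summing over the intervals and adding phase 1, we find that
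$$V_k\le\delta\quad\text{for all }k\ge(\beta+2)\big(C+3\ln\ln(1/\delta)\big).$$
In phase 2 the new iterates satisfy $\mu_k=\mu(x^k,\lambda^k)$, and in phase 1 we bounded $\mu_k$ directly. By (4.4), the choice $\delta=c\epsilon^2$ proves statement 2, because $\ln\ln(1/\delta)\le\ln\ln(1/\epsilon)+C$.

*(C) The asymptotic rate.* In this part, the factors hidden in $\mathcal O(\cdot)$ may depend on the problem and the starting point. We may assume that the algorithm does not stop.

If phase 1 never ends, (3.3) shows that $w^k$ converges to a point $w^\infty\in\mathcal S$, and
$$\|w^{k+1}-w^\infty\|\le2\omega\mu_{k+1}\le2\omega^2\mu_k^2=\mathcal O(\|w^k-w^\infty\|^2).$$

Otherwise, apply Lemma 4.4 to the interval with $a=0$. For large $k$ it provides $\hat\lambda^k\in\Lambda$ with

$$G(\hat\lambda^k)=0,\qquad\|\hat\lambda^k-\lambda^k\|_1=\mathcal O\big(\sqrt{G(\lambda^k)}\big). \tag{4.20}$$

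Consider the step from $(x^k,\lambda^k)$. By (4.8), $\|h^+\|=\mathcal O(\sqrt{V_k})$. By (4.7), $\|x^{k+1}-x(\lambda^{k+1})\|=\mathcal O(V_k)$. With (4.6), this gives
$$\nabla M(h^+)=g(x^{k+1})+\mathcal O(V_k)=\nabla\varphi(\lambda^{k+1})+\mathcal O(V_k).$$

For large $k$, the vector $h=\hat\lambda^{k+1}-\lambda^k$ belongs to $T$. Optimality in (3.2b) implies $\nabla M(h^+)^T(h-h^+)\le K\pi\|h-h^+\|_1$. Using concavity, $\pi=\mathcal O(V_k)$, and (4.20), we obtain
$$G(\lambda^{k+1})\le\nabla\varphi(\lambda^{k+1})^T(\hat\lambda^{k+1}-\lambda^{k+1})=\mathcal O\big(V_k\sqrt{G(\lambda^{k+1})}\big).$$
Hence $V_{k+1}=\mathcal O(V_k^2)$.

The steps have length $\mathcal O(\sqrt{V_k})$, because $z^k$ is a Lipschitz function of $(x^k,\lambda^k)$. Therefore $w^k$ converges to some $w^\infty\in\mathcal S$, with $\|w^k-w^\infty\|=\mathcal O(\sqrt{V_k})$.

For the reverse estimate, Lemma 4.1 gives $\|x^k-x(\lambda^k)\|+\|\nabla\varphi(\lambda^k)\|=\mathcal O(\mu_k)$. Concavity and (4.20) give $G(\lambda^k)=\mathcal O(\mu_k\sqrt{G(\lambda^k)})$. Thus $V_k=\mathcal O(\mu_k^2)=\mathcal O(\|w^k-w^\infty\|^2)$, and
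$$\|w^{k+1}-w^\infty\|=\mathcal O(\sqrt{V_{k+1}})=\mathcal O(V_k)=\mathcal O(\|w^k-w^\infty\|^2).\qquad\square$$

From now on, $K$ and $t$ are the values given by Theorem 4.5 for the value of $L$ in use.

**Corollary 4.6.** *Let $w^*=(x^*,\lambda^*,z^*)$ be a KKT point that satisfies SSOC, with Lipschitz Hessians near $x^*$. Choose $L_0\ge\max\{1,\|\lambda^*\|\}$ so that B.1 and (2.1) hold at $(x^*,\lambda^*)$ with $L_0$ in place of $L$. There are $\tau,\delta>0$, depending only on $L_0,n,m$, with the following property. If $\|w^0-w^*\|\le\delta$ and $\mu_0>0$, the conclusions of Theorem 4.5 hold for this $x^*$, with*
$$L=4L_0,\qquad\Lambda=\{\lambda:\|\lambda-\lambda^0\|_\infty\le\tau\},\qquad\kappa=m.$$

*Proof.* Such an $L_0$ exists by Lemma 2.1. For small $\tau$ and $\delta\le\tau$, B.1 holds at $x^0$, and $\Lambda$ contains $\lambda^*$ and lies in the ball of radius $L$. For each $\lambda\in\Lambda$, the set $A(\lambda)$ contains $\{i:z_i^*\ge1/L_0\}$. The quadratic form in (2.1), with weight $L_0$, changes by at most $C\tau\|d\|^2$ between $(x^*,\lambda^*)$ and $(x^0,\lambda)$. Hence B.3 holds with $L=4L_0$. Finally $\mu_0\le C\delta$, so Theorem 4.5 applies in setting (b) for small $\delta$. □

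Under the assumptions of [20], with Lipschitz Hessians, Corollary 4.6 applies at every strictly complementary multiplier. Its neighborhood and iteration bound depend on the problem only through $L_0,n,m$.

**Corollary 4.7.** *Let $x^*$ satisfy the KKT conditions, MFCQ, and SSOC at every multiplier, with Lipschitz Hessians near $x^*$. Let $\kappa^*$ be the number of active constraint gradients at $x^*$, including those of the equalities, minus their rank. For each $L_0\ge1$ there are $L$ and $\delta>0$ with the following property.*

*Let $(\tilde f,\tilde g)$ satisfy B.1 at $x^*$ with $L_0$ in place of $L$. Suppose that its constraint values, gradients, and Hessians at $x^*$ are within $\delta$ of those of $(f,g)$. Let $w^0$ be within $\delta$ of the set $\mathcal S$ of the original problem. Then either $w^0$ is a KKT point of the perturbed problem, or Theorem 4.5 applies to that problem in setting (a), with this $L$ and with $\kappa\le\kappa^*$.*

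*Proof.* By Lemma 2.1, choose $L_1\ge L_0$ so that B.1–B.3 hold for the original problem at $x^*$ with $\Lambda=\mathbb R^m$. For large $L_1$ we have $B=\{i:x_i^*>0\}$ and $\kappa=m-\operatorname{rank}\nabla g_B(x^*)=\kappa^*$. Set $L=4L_1$.

The perturbed data at $x^0$ are within $C\delta$ of the original data at $x^*$. For small $\delta$, B.1 holds at $x^0$. Lemma 2.2, applied at $x^*$ with any original multiplier, gives B.2, B.3, and $\kappa\le\kappa^*$. The initial residual is at most $C\delta\le\epsilon_0$. □

Estimate (4.18) gives a uniform R-order greater than one. When progress is counted in derivative evaluations, Algorithm 3.2 has uniform R-order two.

**Theorem 4.8.** *There are positive numbers $\epsilon_1,C$, depending only on $L,n,m$, with the following property. Suppose that B.1–B.3 hold in setting (a), and that $0<\mu_0\le\epsilon_1$. Then Algorithm 3.2 is well defined, and its inner run with index $k$ takes at most $(\beta+2)(C+3k+3\ln\ln(1/\mu_0))$ iterations. With $x^*$ as in Theorem 4.5,*

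$$\|y^k-x^*\|+\mu(y^k,\nu^k)\le(C\sqrt{\mu_0})^{2^{k-2\beta}}\quad\text{for all }k\ge2\beta. \tag{4.21}$$

*Proof.* The objects $V,G,\Sigma$ refer to the original problem. By (4.5), $V(y^0,\nu^0)\le\rho_0:=C_3\mu_0$ for a constant $C_3\ge1$. With a constant $C_4\ge1$ determined below, set

$$\rho_{k+1}=\begin{cases}C_4\rho_k^2&\text{if }(\rho_k^2,\rho_k)\cap\Sigma=\emptyset,\\ C_4\rho_k^{3/2}&\text{otherwise.}\end{cases}$$

For small $\epsilon_1$ this sequence decreases. Also $\rho_k\ge\mu_0^{2^k}$, so the stopping tolerance of run $k$ is at most $\rho_k^2$. We prove by induction that $V(y^k,\nu^k)\le\rho_k$.

Assume this for $k$, and write $\rho=\rho_k$. By (4.4), $\|y^k-x^0\|\le C\sqrt{\mu_0}$. The model therefore satisfies B.1 with $4L$, and its initial residual is at most $C\mu_0$. By Lemma 2.2, it satisfies B.2 and B.3 with $4L$, and its value of $\kappa$ is no larger. Theorem 4.5 gives the stated bound on the inner run. It also shows that $(y,\nu)=(y^{k+1},\nu^{k+1})$ satisfies $\|y-x^0\|\le C\sqrt{\mu_0}$ and $\|\nu\|\le4L$. (If the initial model residual is zero, these claims are trivial.)

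Put $s=\|y-y^k\|\le C\sqrt{\mu_0}$. At $y$, the model has errors at most $Cs^3$ in the values and $Cs^2$ in the gradients. Hence $\mu(x^0,\nu)\le C\sqrt{\mu_0}$, and $\nu$ is admissible. Form $(\tilde x,\tilde z)$ as in (4.2), using $y$ and the *model's* value of $z(y,\nu)$. Then
$$\|\tilde x-y\|\le2\rho^2,\qquad\|g(\tilde x)\|\le C(s^3+\rho^2),\qquad\|\nabla_x\mathcal L(\tilde x,\nu)-\tilde z\|\le C(s^2+\rho^2).$$

For any $\hat\lambda$, we have $\varphi(\hat\lambda)\le\mathcal L(\tilde x,\nu)+(\hat\lambda-\nu)^Tg(\tilde x)$. By Lemma 4.1(iii), the quantity $V'=V(y,\nu)$ therefore satisfies

$$V'\le G(\hat\lambda)+C(s^2+\rho^2)^2+C(s^3+\rho^2)\|\hat\lambda-\nu\|. \tag{4.22}$$

Taking $\hat\lambda=\lambda^*$ gives $V'\le C(s^3+\rho^2)$. By (4.4), $s^2\le C(\rho+V')\le C(\rho+s^3)$. Since $s$ is small, $s^2\le C\rho$, and so $V'\le C\rho^{3/2}$.

If $(\rho^2,\rho)\cap\Sigma=\emptyset$, we may apply Lemma 4.4 at $\nu$ with $a=\rho^2$ and $b=\rho$, because $G(\nu)\le C\rho^{3/2}\le c_1\rho$. Then (4.22) becomes $V'\le C\rho^2+C\rho\sqrt{V'}$, which implies $V'\le C\rho^2$. These two estimates determine $C_4$ and complete the induction.

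For small $\epsilon_1$ we have $\rho_{k+2}\le C_4^{5/2}\rho_k^{9/4}\le\rho_k^2$. Each element of $\Sigma$ thus belongs to $(\rho_k^2,\rho_k)$ for at most two indices $k$. For all but at most $2\beta$ indices, then, $C_4\rho_{k+1}=(C_4\rho_k)^2$. Consequently $C_4\rho_k\le(C_3C_4\mu_0)^{2^{k-2\beta}}$ for $k\ge2\beta$, and (4.21) follows from (4.4). □

## 5. Discussion

Corollary 4.7 requires SSOC at every multiplier, including those that are not strictly complementary. This is more than [20] assumes. The following example shows that the extra requirement cannot simply be dropped.

**Proposition 5.1.** *The problem*
$$\min x_3\quad\text{subject to }x_1+x_2-x_3=0,\ x\ge0$$
*satisfies the assumptions of [20] at $x^*=0$. For each integer $J\ge2$, it has $J$ smooth perturbations, of size $\mathcal O(1/J)$ in the $C^3$ norm on bounded sets, with the following property. Let $\epsilon=J^{-8}/8$. A deterministic method that finds a point with $\mu(x,\lambda,z)\le\epsilon$ for each of them needs at least $\frac18\log_2(1/\epsilon)-2$ evaluations on one of them. This holds even if each evaluation returns derivatives of all orders.*

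*Proof.* The multipliers of the original problem are $\lambda\in[0,1]$, $z=(\lambda,\lambda,1-\lambda)$, so strict complementarity holds. The direction $(1,1,2)$ verifies MFCQ. All bounds are active, so the second-order condition of [20] is vacuous.

Let $\chi$ be smooth, equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\alpha=J^{-2}$. For $j=1,\dots,J$, define $I_j=(2(j-1)\alpha,\,2j\alpha)$ and
$$f_j(x)=x_3+\alpha^4x_1\,\chi\big(x_1/\alpha-(2j-1)\big),\qquad g(x)=x_1+x_2-x_3-2J\alpha .$$
These perturbations have the stated size.

Suppose that $\mu(x,\lambda,z)\le\epsilon$ for problem $j$. Then $\mu(x,\lambda)\le\eta:=\alpha^4/4$, so all components of $x$ and $z(x,\lambda)$ are at least $-\eta$. We claim that $x_1\in I_j$.

* If $x_1\ge2j\alpha$, then $z_1(x,\lambda)=\lambda+4\eta\le\eta$. This contradicts $z_2(x,\lambda)=\lambda\ge-\eta$.
* If $x_1\le2(j-1)\alpha$, then $z_1(x,\lambda)=\lambda-4\eta\ge-\eta$. Hence $\lambda\ge3\eta$ and $x_2\le\eta$. The constraint residual gives $x_1\ge2J\alpha-3\eta>2(j-1)\alpha$, again a contradiction.

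The method must therefore determine $j$. At any evaluation point, all problems whose intervals lie to the left of $x_1$ return the same answer, and so do all those whose intervals lie to the right. At most one interval contains $x_1$. An adversary with $N$ remaining candidates can thus retain at least $(N-1)/2$ of them. At least $\log_2((J+1)/2)\ge\frac18\log_2(1/\epsilon)-2$ evaluations are needed. □

Our results have three further limitations. First, the algorithms use $L$ and the parameters $K,t$ derived from it, and we have not tried to optimize the constants. Second, a safeguarded step costs three quadratic programs rather than one linear system, and it does not keep the iterates interior. A convex quadratic program can be solved in a number of exact arithmetic operations bounded in terms of its dimensions. For fixed $L,n,m$, the total arithmetic work of Algorithm 3.1, apart from evaluations of the data, is therefore still $\mathcal O(\log\log(1/\epsilon))$. Third, the factor $\beta$ is polynomial in $n$ for fixed $\kappa$ but exponential in general. We do not know whether it can be replaced by a polynomial in $n$ and $m$.

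## REFERENCES

[1] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

[2] A. L. Dontchev and R. T. Rockafellar, *Newton's method for generalized equations: a sequential implicit function theorem*, Math. Program., 123 (2010), pp. 139–159.

[3] F. Facchinei, A. Fischer, and M. Herrich, *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions*, Math. Program., 146 (2014), pp. 1–36.

[4] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

[5] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov, *Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions*, Comput. Optim. Appl., 63 (2016), pp. 425–459.

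[6] M. P. Friedlander and M. A. Saunders, *A globally convergent linearly constrained Lagrangian method for nonlinear optimization*, SIAM J. Optim., 15 (2005), pp. 863–897.

[7] J. Gauvin, *A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming*, Math. Program., 12 (1977), pp. 136–138.

[8] W. W. Hager, *Stabilized sequential quadratic programming*, Comput. Optim. Appl., 12 (1999), pp. 253–273.

[9] N. T. V. Hang and E. Sarabi, *Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems*, arXiv:2610.13741, 2026.

[10] N. H. Josephy, *Newton's method for generalized equations*, Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, Madison, 1979.

[11] M. Kojima, *Strongly stable stationary solutions in nonlinear programs*, in Analysis and Computation of Fixed Points, S. M. Robinson, ed., Academic Press, New York, 1980, pp. 93–138.

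[12] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[13] R. E. Marsten, W. W. Hogan, and J. W. Blankenship, *The boxstep method for large-scale optimization*, Oper. Res., 23 (1975), pp. 389–405.

[14] R. D. C. Monteiro and T. Tsuchiya, *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM J. Optim., 15 (2004), pp. 319–347.

[15] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), pp. 1008–1025.

[16] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[17] R. T. Rockafellar, *Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality*, Math. Program., 198 (2023), pp. 159–194.

[18] T. Roubal, *On semilocal convergence of a semismooth\* Newton method*, arXiv:2611.32177, 2026.

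[19] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[20] L. N. Vicente and S. J. Wright, *Local convergence of a primal-dual method for degenerate nonlinear programming*, Comput. Optim. Appl., 22 (2002), pp. 311–328.

[21] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.

[22] S. J. Wright, *An algorithm for degenerate nonlinear programming with rapid local convergence*, SIAM J. Optim., 15 (2005), pp. 673–696.

[23] H. Yamashita and H. Yabe, *Quadratic convergence of a primal-dual interior point method for degenerate nonlinear optimization problems*, Comput. Optim. Appl., 31 (2005), pp. 123–143.
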